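# Signal Diversity and Good Aggregation in Dense Block Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with diffuse priors track a Gaussian AR(1) state by combining private signals with the recent actions of their neighbors. Dasaratha, Golub, and Hak (2023) showed that a stochastic block model with $n$ nodes, fixed linking probabilities, and diverse signals has, with probability tending to one, an equilibrium in which every aggregation error is $O(1/n)$. We give a short, self-contained proof. An identity obtained from the agents' first-order conditions shows that one round of updating preserves an explicit convex set of covariance matrices, and Brouwer's theorem supplies the equilibrium. The random graph enters only through a count of neighbors and a fourth-moment bound. The main argument is for one period of memory, as in the original, and we also prove the extension to any finite memory.

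## 1. Introduction

When conditions change over time, a neighbor's estimate is a mixture of news and outdated information. Someone who wants to stay current must separate the two. Dasaratha, Golub, and Hak (2023), henceforth DGH, found that this is possible when neighbors differ in the precision of their private signals. Their main theorem concerns Gaussian learning on stochastic block models with fixed linking probabilities. Under *signal diversity*, a large network is very likely to have an equilibrium in which everyone estimates the previous state with mean squared error $O(1/n)$.

On the complete network, the reason is easy to see. The work lies in handling random networks, where no two agents need observe the same people. DGH do this by following every weight and covariance through two rounds of updating, using perturbation expansions of inverse matrices.

Our contribution is a proof of the same theorem that needs much less information about updating. We track two numbers for each agent. One is her own error variance. The other measures how much two groups of her neighbors disagree, on average, about the previous state. Bounds on these numbers reproduce themselves after a single round. We never approximate an inverse matrix, and we never need to show that similar agents use similar weights.

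**An example.** Suppose an agent observes two large groups, $A$ and $B$. Members of $A$ share an error $e_A$ about the previous state and put weight $u_A$ on social information. Once private noise is averaged out, their action misses the current state by $u_A(\rho e_A-\nu)$, where $\rho$ is the persistence of the state and $\nu$ is its latest innovation. The same holds for $B$. If $u_A\ne u_B$, one affine combination of the two group averages eliminates $\nu$, and its error is

$$\frac{\rho\,(e_A-e_B)}{1/u_A-1/u_B}.$$

On the complete network $e_A=e_B$, so this vanishes. That is the mechanism DGH identified. On other networks it is not enough to know that $e_A$ and $e_B$ are small, because a small denominator could magnify them every period. We show that, in the block model, the difference between the groups' average errors is of smaller order than the bound on the individual errors.

**Outline.** Sections 2 and 3 describe the model and its updating map. Section 4 states the theorem and explains the argument. Section 5 discusses earlier work, and Section 6 discusses scope. Appendices A and B contain the full proof for one period of memory, and Appendix C treats longer memory.

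## 2. Model

The model is that of DGH.

**State of the world.** For $t\in\mathbb Z$, the state satisfies $\theta_t=\rho\theta_{t-1}+\nu_t$, with $0<|\rho|\le1$ and $\nu_t\sim\mathcal N(0,1)$.

**Information and observations.** There are $n$ nodes, and node $i$ has a neighborhood $N_i$, which may contain $i$. Agent $(i,t)$ sees the actions $a_{l,t-q}$ for $l\in N_i$ and $1\le q\le m$, where $m$ is the *memory*. She also sees $s_{i,t}=\theta_t+\eta_{i,t}$, where $\eta_{i,t}\sim\mathcal N(0,\sigma_i^2)$ and $\sigma_i^2>0$. The shocks $\nu_t$ and $\eta_{i,t}$ are mutually independent.

**Preferences and best responses.** Agent $(i,t)$ minimizes the expected value of $(a_{i,t}-\theta_t)^2$. As in DGH's analysis, priors are diffuse throughout. Her best response to linear play is then the combination of $s_{i,t}$ and the observed $\rho^qa_{l,t-q}$, with weights summing to one, that has the least error variance (DGH, equation (3.1)).

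Her *social signal* $r_{i,t}$ is the analogous estimate of $\theta_{t-1}$ from the observed $\rho^{q-1}a_{l,t-q}$ alone. Her *aggregation error* is $\kappa_{i,t}^2=\operatorname{Var}(r_{i,t}-\theta_{t-1})$.

An *equilibrium* is a profile of time-invariant linear rules under which actions are convergent sums of past signals and every agent best-responds.

## 3. Updating and equilibrium

In this section $m=1$ and all neighborhoods are nonempty. We regard centered random variables as vectors in $L^2$, so that $\langle X,Y\rangle$ is a covariance and $\|X\|^2$ is a variance.

### 3.1. Best responses

Fix a date $t$ and drop it from the notation. Suppose the social errors $e_l=r_{l,t}-\theta_{t-1}$ are centered Gaussian with covariance matrix $\Sigma$. They are independent of the current shocks $\nu,\eta_1,\dots,\eta_n$.

Agent $l$ has two estimates of $\theta_t$, namely $s_{l,t}$ and $\rho r_{l,t}$. Their errors $\eta_l$ and $\rho e_l-\nu$ are independent, so she weights them by precision. Her action error $x_l=a_{l,t}-\theta_t$ is

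$$x_l=w_l\eta_l+u_l(\rho e_l-\nu),\qquad w_l+u_l=1,\qquad \frac{w_l}{u_l}=\tau_l:=\frac{1+\rho^2\|e_l\|^2}{\sigma_l^2}.\tag{3.1}$$

The next social error at node $j$ is the point of least norm in the affine hull of $\{x_l:l\in N_j\}$. Write it as

$$e_j'=\sum_l c_{jl}x_l,\qquad \sum_l c_{jl}=1,\qquad c_{jl}=0\ \text{ for } l\notin N_j.$$

The first-order condition is that $e_j'$ is orthogonal to $x_l-e_j'$ for each observed $l$:

$$\langle e_j',x_l\rangle=\|e_j'\|^2\qquad\text{for } l\in N_j.\tag{3.2}$$

These formulas define a map $\Phi:\Sigma\mapsto\operatorname{Cov}(e')$ on positive semidefinite matrices. The independent terms $w_l\eta_l$ make $V=\operatorname{Cov}(x)$ positive definite. Hence the weights $c_{jl}$ are unique and continuous in $\Sigma$, and $\Phi$ is continuous.

### 3.2. Stationary equilibrium

**Proposition 1.** *Let $m=1$ and let all neighborhoods be nonempty. If $\Phi(\Sigma)=\Sigma$, there is an equilibrium with $\kappa_{i,t}^2=\Sigma_{ii}$ for all $i$ and $t$.*

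The only issue is that the weights must yield well-defined actions when they have been used forever. Appendix A checks this.

## 4. Why does signal diversity give good aggregation?

### 4.1. Networks and signals

A *stochastic block model* $D$ specifies finitely many blocks with positive population shares, linking probabilities $p_{kk'}\in[0,1]$, and a distribution of signal variances for each block, supported on a finite set. None of these depends on $n$. Nodes are assigned blocks and variances deterministically in the given proportions, up to rounding.

A node in block $k$ observes a node in block $k'$ with probability $p_{kk'}$. Links are independent across ordered pairs in the directed model, and across unordered pairs in the undirected model. Any convention for self-links is allowed.

**Definition 1.** The model $D$ has *signal diversity* if for every block $k$ there is a block $k'$ with $p_{kk'}>0$ in which two different signal variances have positive shares.

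### 4.2. Good aggregation

**Theorem 1** (DGH, Theorem 1). *In the model of Section 2, fix $0<|\rho|\le1$, a finite memory $m\ge1$, and a directed or undirected stochastic block model $D$ with signal diversity. There is a constant $C$, depending only on $D$, such that with probability tending to one as $n\to\infty$ there is an equilibrium in which $\kappa_{i,t}^2\le C/n$ for every agent.*

### 4.3. Discussion of the proof

Take $m=1$. For each block $k$, fix a block $k'$ and two variances as in Definition 1. For a node $i$ in block $k$, let $A_i$ and $B_i$ be the sets of its neighbors in $k'$ having these two variances. With high probability these sets have size of order $n$. Define the *contrast*

$$b_{ij}=\frac{\mathbf 1\{j\in A_i\}}{|A_i|}-\frac{\mathbf 1\{j\in B_i\}}{|B_i|}.$$

Let $\mathcal K$ be the set of covariance matrices of vectors $e$ such that, for every $i$,

$$\text{(I)}\quad \|e_i\|^2\le \frac Cn,\qquad\qquad \text{(II)}\quad \Big\|\sum_j b_{ij}e_j\Big\|^2\le\frac1n.$$

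Both conditions are linear inequalities in $\Sigma$. So $\mathcal K$ is convex and compact, and it contains $0$. It suffices to show that $\Phi$ maps $\mathcal K$ into itself.

The estimator in the introductory example gives (I) next period. The main point is to recover (II). The first-order conditions say that the weight $c_{jl}$ is, up to a factor depending on $l$, a link indicator multiplied by an inner product of two vectors, one attached to $j$ and one to $l$. Substitute this into the variance of a contrast, and write each link indicator as its mean plus a fluctuation. Because $A_i$ and $B_i$ lie in the same block, the means contribute a *nonpositive* amount. Because of the inner-product form, the remaining terms are controlled by the operator norm of the centered adjacency matrix.

This bound holds for all of $\mathcal K$ at once. It therefore does not matter that equilibrium weights depend on the realized network.

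## 5. Related literature

The model and theorem are due to DGH, and theirs is the only earlier proof we know. We keep two of their ideas: differencing the average actions of two signal groups, and applying Brouwer's theorem to a set of small social-error covariances. Our Lemma 1 is a version of their two-group estimate.

The proofs differ in how invariance is obtained. DGH split each covariance into a type-level part and an individual part. They control these using five families of neighbor and path counts, an approximate block-matrix inverse that they credit to Pinelis, and a Taylor expansion of the inverse covariance matrix. They then analyze two rounds of updating, treating signal errors, social signals, and innovations in turn. Here condition (II) and Lemma 2 replace all of this. DGH work with $m=1$ and remark that their reasoning extends to longer memory.

Frongillo, Schoenebeck, and Tamuz (2011) had earlier studied minimum-variance updating about a random walk. They derived the covariance recursion and the two-stage form of best responses used in Section 3, and proved convergence on complete graphs. Least-squares orthogonality is also the main tool of Kearns, Roth, and Ryu (2025), who study aggregation for a fixed prediction problem on acyclic networks.

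Our graph estimates are standard. Bounding an operator norm through four-cycles is familiar from quasirandom graphs (Chung, Graham, and Wilson, 1989). Pairing a spectral bound with a factorization into short vectors is familiar from matrix completion (Heiman, Schechtman, and Shraibman, 2014). We prove the versions we use.

## 6. Discussion and extensions

### 6.1. Deterministic networks

Randomness is used only to obtain the two inequalities in (B.1). For large $n$, the conclusion of Theorem 1 therefore holds on every network that has the blocks and signal variances prescribed by $D$ and satisfies those inequalities.

### 6.2. Sparser graphs and uniqueness

Like the original statement, Theorem 1 holds linking probabilities fixed and asserts the existence of one good equilibrium. We do not address the sparser graphs that DGH discuss after their theorem, or whether every equilibrium aggregates well.

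## Appendix A. From fixed points to equilibria: Proof of Proposition 1

Take $w,u,c,V$ at the fixed point and set $T_{jl}=\rho u_jc_{jl}$. Consider the rules $a_t=Ta_{t-1}+(w_js_{j,t})_j$. Under these rules the action errors satisfy

$$x_t=Tx_{t-1}+\zeta_t,\qquad \zeta_{j,t}=w_j\eta_{j,t}-u_j\nu_t.$$

Let $Q=\operatorname{Cov}(\zeta_t)$. Equation (3.1) and the fixed-point condition $\Sigma=cVc^\top$ give

$$V=TVT^\top+Q.\tag{A.1}$$

Since $Q$ is positive definite, $TVT^\top\preceq(1-\varepsilon)V$ for some $\varepsilon\in(0,1)$. Since $V$ is positive definite, iterating shows that $T^q\to0$ geometrically.

Signal variances grow at most linearly in $|t|$, even when $|\rho|=1$. So the series $a_t=\sum_{q\ge0}T^q(w_js_{j,t-q})_j$ converges in $L^2$ and obeys the rules. Its error is $\sum_{q\ge0} T^q\zeta_{t-q}$, which has covariance $\sum_{q\ge0}T^qQ(T^q)^\top=V$ by (A.1).

Given $V$, the weights $c$ are optimal and produce social errors with covariance $\Sigma$. Given $\Sigma$, the weights $w,u$ are optimal. So the rules form an equilibrium with the stated errors. ∎

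## Appendix B. Proof of Theorem 1 for $m=1$

### B.1. Notation and the random network

Let $G_{jl}=\mathbf 1\{l\in N_j\}$. Let $P_{jl}=p_{kk'}$ when $j$ is in block $k$ and $l$ is in block $k'$, and put $E=G-P$.

**Fact 1.** *There is $\gamma>0$, depending only on $D$, such that with probability tending to one,*

$$|A_i|,\,|B_i|\ge\gamma n\ \text{ for all } i,\qquad\qquad \|E\|_{\rm op}\le n^{4/5}.\tag{B.1}$$

*Proof.* Apart from a possible self-link, $|A_i|$ and $|B_i|$ are binomial. By signal diversity their means are at least $2\gamma n$, for some $\gamma>0$ and all large $n$. Chernoff's inequality and a union bound give the first claim. For the second,

$$\|E\|_{\rm op}^4\le\operatorname{tr}\big((EE^\top)^2\big)=\sum_{i,j,l,l'}E_{il}E_{jl}E_{jl'}E_{il'}.$$

A term with four distinct indices is a product of independent centered variables, so it has mean zero. There are at most $6n^3$ other terms, each at most $1$. By Markov's inequality, the second claim fails with probability at most $6n^{-1/5}$. ∎

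From now on, fix a network satisfying (B.1). Every contrast satisfies

$$\sum_jb_{ij}=0,\qquad \sum_j|b_{ij}|=2,\qquad \sum_jb_{ij}^2\le\frac{2}{\gamma n}.$$

Let $\underline\sigma^2$ be the smallest signal variance, and let $\Delta$ be the smallest gap between distinct precisions $\sigma^{-2}$. Set

$$C=\frac4{\Delta^2}\Big(1+\frac8{\gamma\underline\sigma^2}\Big).$$

Constants in $O(\cdot)$, and the meaning of "large $n$," depend only on the model parameters. In particular they are uniform over nodes, over $\Sigma$, and over networks satisfying (B.1).

If (I) holds and $n\ge C$, then $\sigma_l^{-2}\le\tau_l\le2\sigma_l^{-2}$. So $u_l$, $w_l$, and $z_l:=w_l^2\sigma_l^2$ lie between positive constants.

### B.2. Proof strategy

**Lemma 1.** *For large $n$, if $e$ satisfies (I) and (II), then $e'$ satisfies (I).*

**Lemma 2.** *For large $n$, if $e$ and $e'$ both satisfy (I), then $e'$ satisfies (II).*

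Together the lemmas give $\Phi(\mathcal K)\subseteq\mathcal K$. The map $\Phi$ is continuous and $\mathcal K$ is nonempty, compact, and convex, so Brouwer's theorem gives a fixed point in $\mathcal K$. Proposition 1 and (I) then prove Theorem 1 for $m=1$.

### B.3. Proof of Lemma 1

Fix $i$ and write $b_l=b_{il}$. By (3.1) and $\sum_lb_l=0$,

$$\sum_l\frac{b_l}{u_l}x_l=\sum_lb_l\tau_l\eta_l+\rho\sum_lb_le_l.$$

The two sums on the right are independent, and $\tau_l^2\sigma_l^2\le4/\underline\sigma^2$. By (II), the total variance is at most $\big(8/(\gamma\underline\sigma^2)+1\big)/n$.

Since $1/u_l=1+\tau_l$, the coefficients on the left add up to $S=\sum_lb_l\tau_l$. We have $|\sum_lb_l\sigma_l^{-2}|\ge\Delta$, and (I) gives $|\tau_l-\sigma_l^{-2}|\le C/(n\underline\sigma^2)$. Hence $|S|\ge\Delta/2$ for large $n$.

Dividing by $S$ gives an affine combination of $\{x_l:l\in N_i\}$ with variance at most $C/n$. The optimal combination $e_i'$ does at least as well. ∎

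### B.4. Proof of Lemma 2

**Step 1: The form of the weights.** For all pairs $j,l$, linked or not, define

$$h_{jl}=\|e_j'\|^2-\langle e_j',x_l\rangle+z_lc_{jl}.\tag{B.2}$$

Then

$$z_lc_{jl}=G_{jl}h_{jl}.\tag{B.3}$$

Indeed, for $l\in N_j$ this is (3.2), and otherwise both sides are zero.

The noise $\eta_l$ enters only $x_l$, so $\langle e_j',w_l\eta_l\rangle=z_lc_{jl}$. Substituting (3.1) into (B.2) therefore gives

$$h_{jl}=\|e_j'\|^2+u_l\langle e_j',\nu\rangle-\rho u_l\langle e_j',e_l\rangle.\tag{B.4}$$

The first and third terms are $O(1/n)$ by (I). To bound the second, note that private noise alone contributes $\sum_lz_lc_{jl}^2$ to $\|e_j'\|^2\le C/n$. Since $|N_j|\ge\gamma n$, some $l\in N_j$ has $h_{jl}=z_lc_{jl}=O(1/n)$. Equation (B.4) for this $l$ shows that $\langle e_j',\nu\rangle=O(1/n)$.

In the Hilbert space $\mathbb R^2\oplus L^2$, put

$$v_j=\big(\|e_j'\|^2,\ \langle e_j',\nu\rangle,\ e_j'/\sqrt n\big),\qquad f_l=\big(1,\ u_l,\ -\rho u_l\sqrt n\,e_l\big).$$

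We have shown that

$$h_{jl}=\langle v_j,f_l\rangle,\qquad \|v_j\|=O(1/n),\qquad\|f_l\|=O(1).\tag{B.5}$$

**Step 2: The variance of a contrast.** Fix $i$, write $b_j=b_{ij}$, and let $d=\sum_jb_je_j'$. All $j$ with $b_j\neq0$ lie in one block, so for these $j$ the entry $P_{jl}$ has a common value $p_l\in[0,1]$. Define

$$g_l=\sum_jb_jc_{jl},\qquad H_l=\sum_jb_jh_{jl},\qquad \delta_l=\sum_jb_jE_{jl}h_{jl}.$$

Then $d=\sum_lg_lx_l$ and $\sum_lg_l=\sum_jb_j=0$. Multiplying (B.2) and (B.3) by $b_j$ and summing over $j$ gives

$$\langle d,x_l\rangle=\sum_jb_j\|e_j'\|^2+z_lg_l-H_l,\qquad\qquad z_lg_l=p_lH_l+\delta_l.$$

Multiply the first equation by $g_l$ and sum over $l$. The term that does not depend on $l$ drops out, and the second equation yields the identity

$$\|d\|^2=\sum_lg_l(z_lg_l-H_l)=\sum_l\frac{\delta_l^2+(2p_l-1)\delta_lH_l-p_l(1-p_l)H_l^2}{z_l}.$$

Discarding the nonpositive term,

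$$\|d\|^2\le\sum_l\frac{\delta_l^2+|\delta_lH_l|}{z_l}.\tag{B.6}$$

By (B.5), $H_l=O(1/n)$, so $\sum_lH_l^2=O(1/n)$. Also $\delta_l=\big\langle\sum_jE_{jl}b_jv_j,\,f_l\big\rangle$. Applying the operator-norm bound to each coordinate of the $v_j$ in an orthonormal basis,

$$\sum_l\delta_l^2\le\max_l\|f_l\|^2\cdot\|E\|_{\rm op}^2\sum_jb_j^2\|v_j\|^2=O(n^{8/5}\cdot n^{-3})=O(n^{-7/5}).$$

The Cauchy–Schwarz inequality in (B.6) now gives $\|d\|^2=O(n^{-6/5})$. This is at most $1/n$ for large $n$. ∎

## Appendix C. Longer memory: Proof of Theorem 1 for $m>1$

We keep the same network event (B.1) and the same constant $C$. The new feature is that an observed action can depend on the private noise in older observed actions. One extra condition controls this dependence.

### C.1. The updating map

Index observations by pairs $\lambda=(l,q)$, with node $l$ and lag $|\lambda|=q\in\{0,\dots,m-1\}$. Node $j$ observes $\lambda$ if $l\in N_j$.

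A *window* is a centered Gaussian family $(e_\lambda,\eta_\lambda,\nu_q)$, representing the social errors and shocks at the dates $t-q$. We require that the shocks have their true joint law, and that $e_\lambda$ is orthogonal to every shock of lag at most $|\lambda|$.

Define $w_\lambda,u_\lambda$ from $\|e_\lambda\|$ and $\sigma_l$ as in (3.1). The error $x_\lambda=\rho^qa_{l,t-q}-\theta_t$ is

$$x_\lambda=\xi_\lambda+\rho^{q+1}u_\lambda e_\lambda-\sum_{q'}\beta_{\lambda q'}\nu_{q'},\qquad \xi_\lambda=\rho^qw_\lambda\eta_\lambda,\tag{C.1}$$

where $\beta_{\lambda q'}$ equals $\rho^{q'}$ for $q'<q$, equals $\rho^qu_\lambda$ for $q'=q$, and is zero for $q'>q$.

Put $z_\lambda=\|\xi_\lambda\|^2$ and $M_{\mu\lambda}=\rho^{|\mu|+1}u_\mu\langle e_\mu,\xi_\lambda\rangle$. Then

$$\langle x_\mu,\xi_\lambda\rangle=z_\lambda\mathbf 1\{\mu=\lambda\}+M_{\mu\lambda},\qquad M_{\mu\lambda}=0\ \text{ unless } |\mu|<|\lambda|.\tag{C.2}$$

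This matrix is triangular with positive diagonal, so the $x_\lambda$ are linearly independent.

Let $e_j'=\sum_\lambda c_{j\lambda}x_\lambda$ be the least-norm affine combination of the $x_\lambda$ that $j$ observes. To update a window, raise every lag by one, discard lag $m$, and place $e'$ and fresh independent shocks $\eta',\nu'$ at lag $0$. This defines a continuous map $\Phi$ on covariance matrices of windows.

### C.2. An invariant set

Let $\mathcal K$ consist of the covariance matrices of windows satisfying (I) at every lag, (II) at lag $0$, and

$$\text{(III)}\qquad|\langle e_\mu,\eta_\lambda\rangle|\le \frac{L_{|\lambda|-|\mu|}}{n}\quad\text{whenever }|\mu|<|\lambda|.$$

The constants $L_1,\dots,L_{m-1}$ are chosen below. The set $\mathcal K$ is compact and convex, and it contains the window with $e=0$. On $\mathcal K$, for $n\ge C$, the numbers $w_\lambda$, $z_\lambda$, and $|\beta_{\lambda,|\lambda|}|$ lie between positive constants, since $\rho\neq0$.

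Start from a window in $\mathcal K$. Only the conditions involving $e'$ need to be checked after updating.

**Condition (I).** The proof of Lemma 1, applied to the observations of lag $0$, gives $\|e_j'\|^2\le C/n$.

**Condition (III).** For every $j$ and $\lambda$, put

$$R_{j\lambda}=\|e_j'\|^2+\sum_{q}\beta_{\lambda q}\langle e_j',\nu_q\rangle-\rho^{|\lambda|+1}u_\lambda\langle e_j',e_\lambda\rangle.$$

The first-order condition says that $R_{j\lambda}=\langle e_j',\xi_\lambda\rangle$ whenever $j$ observes $\lambda$. By Bessel's inequality, $\sum_\lambda\langle e_j',\xi_\lambda\rangle^2/z_\lambda\le C/n$. So at each lag, $j$ observes some $\lambda$ with $R_{j\lambda}=O(1/n)$.

Using these observations at lags $0,1,\dots,m-1$ in turn gives $\langle e_j',\nu_q\rangle=O(1/n)$ for every $q$. Hence $R_{j\lambda}=O(1/n)$ for all $\lambda$, with constants that do not involve the $L$'s.

Define $h_{j\lambda}$ as in (B.2), and write $G_{j\lambda}=G_{jl}$ for $\lambda=(l,q)$. The first-order condition, (C.1), and (C.2) give

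$$z_\lambda c_{j\lambda}=G_{j\lambda}h_{j\lambda},\qquad h_{j\lambda}=R_{j\lambda}-\sum_\mu c_{j\mu}M_{\mu\lambda},\qquad \langle e_j',\xi_\lambda\rangle=z_\lambda c_{j\lambda}+\sum_\mu c_{j\mu}M_{\mu\lambda}.\tag{C.3}$$

We claim that for $|\lambda|=q$, both $c_{j\lambda}$ and $\langle e_j',\eta_\lambda\rangle$ are $O(1/n)$, with constants involving only $L_1,\dots,L_q$ among the $L$'s. We argue by induction on $q$. The sum over $\mu$ in (C.3) contains only lags below $q$, so it is empty when $q=0$. In general it has at most $mn$ terms, each $O(1/n^2)$ by the induction hypothesis and (III). The claim then follows from (C.3).

We can therefore choose $L_1,L_2,\dots,L_{m-1}$ successively so that $|\langle e_j',\eta_\lambda\rangle|\le L_{q+1}/n$ whenever $|\lambda|=q\le m-2$. After the lags are raised, this is (III).

**Condition (II).** We now have $c_{j\mu}=O(1/n)$ and $M_{\mu\lambda}=O(1/n)$ for all indices. By (C.3), the factorization (B.5) holds with

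$$v_j=\Big(\|e_j'\|^2,\ \big(\langle e_j',\nu_q\rangle\big)_q,\ e_j'/\sqrt n,\ \big(c_{j\mu}/\sqrt n\big)_\mu\Big),$$

$$f_\lambda=\Big(1,\ (\beta_{\lambda q})_q,\ -\rho^{|\lambda|+1}u_\lambda\sqrt n\,e_\lambda,\ \big(-\sqrt n\,M_{\mu\lambda}\big)_\mu\Big).$$

Step 2 of Appendix B.4 relies only on (B.1), (B.2), (B.3), (B.5), and the lower bound on the $z$'s. It applies with $\lambda$ in place of $l$, since repeating each column of $E$ a total of $m$ times multiplies its operator norm by $\sqrt m$. So $e'$ satisfies (II) for large $n$.

### C.3. The equilibrium

By Brouwer's theorem, $\Phi$ has a fixed point in $\mathcal K$. At this fixed point write $w_j=w_{(j,0)}$ and $u_j=u_{(j,0)}$. The errors (C.1) of the updated window are

$$x'_{(j,0)}=\rho u_j\sum_\lambda c_{j\lambda}x_\lambda+w_j\eta_j'-u_j\nu',\qquad x'_{(j,q+1)}=\rho x_{(j,q)}-\nu'.$$

Write this as $x'=Tx+\zeta$, where $\zeta$ collects the fresh shocks. It is the error recursion of the time-invariant rules

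$$a_{j,t}=w_js_{j,t}+u_j\sum_{(l,q)}c_{j,(l,q)}\,\rho^{q+1}a_{l,t-1-q}.$$

Since $x$ and $x'$ have the same covariance matrix $V$, equation (A.1) holds with $Q=\operatorname{Cov}(\zeta)$. Iterating it gives $V=T^mV(T^m)^\top+Q_m$, where $Q_m$ is the covariance after $m$ steps of the recursion started at zero.

After those $m$ steps, coordinate $(l,q)$ equals $\rho^qw_l\eta_{l,m-q}$ plus a combination of innovations and strictly earlier private noises. These coordinates are linearly independent, so $Q_m$ is positive definite. As in Appendix A, the powers of $T^m$, and hence of $T$, decay geometrically.

The rest of Appendix A now applies to the stacked actions $(\rho^qa_{l,t-q})_{l,q}$. The rules define actions with error covariance $V$, and they are best responses to it. The aggregation errors are $\|e_j'\|^2\le C/n$. ∎
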